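\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\wf}{\omega_{\mathrm{fake}}}

\begin{document}

\title{Why Billboards Fail at Low Degree:\\ The Identifiability Window by Counting Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Identifiability Window by Counting Signs}
\institute{}
\maketitle

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=.85,yscale=.8]
\draw[gray] (0,0)--(12,0);
\draw[domain=0:12,samples=200] plot (\x,{sin(180*\x)});
\draw[thick,dashed,domain=0:12,samples=60] plot (\x,{0.7*sin(30*(\x-2))});
\foreach \s/\h in {0.5/1,3.5/-1,5.5/-1,7.5/-1,8.5/1,10.5/1}
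  \node at (\s,\h) {$\bullet$};
\end{tikzpicture}
\caption{\textbf{The sign count.} Seen through a misplaced point, the texture (solid) runs through $N$ periods as the view turns. A color of degree $L$ (dashed) crosses the midline at most $2L$ times. It therefore has the wrong sign at $N-L$ or more of the extrema (dots).}
\label{fig:count}
\end{figure}

\begin{abstract}
Why can a misplaced surface with low-degree spherical-harmonic colors not imitate a textured scene? Wang and Miller answer with an identifiability window for 3D Gaussian Splatting. The loss of the true surface decays with the degree $L$, whereas a surface at depth error $\Delta z$ from a texture of frequency $k$ keeps a constant loss until $L$ is of order $k\Delta z$. We give a short proof of this theorem from one observation: along a great circle, a color of degree $L$ changes sign at most $2L$ times. The proof needs no projection principle, no small-angle approximation and no integer frequency. It covers limited viewing ranges and curved patches, and its constants are explicit.
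\end{abstract}

\section{Introduction}

3D Gaussian Splatting (3DGS)~\cite{kerbl} fits geometry and view-dependent color together, so an error in one can be hidden by the other. Wang and Miller~\cite{wm} study this in a model where each ray takes the color of the first point it meets. Their main theorem gives a range of spherical-harmonic (SH) degrees in which the true surface has strictly smaller loss than a misaligned ``billboard''.

Their argument first identifies the optimal colors on a fixed surface as weighted orthogonal projections of a conditional expectation. It then replaces $\tan\alpha$ by $\alpha$ to turn the texture into an angular sinusoid, applies Fourier orthogonality, and removes the residual by the triangle inequality. These steps are hard to join. The linearization holds on a short arc, whereas orthogonality needs the whole circle and an integer frequency. Moreover, for a residual of relative amplitude $\rho$ the triangle inequality leaves a factor $1-\sqrt2\rho$, whereas the theorem allows every $\rho<1$.

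We replace this chain by the count in Fig.~\ref{fig:count}. Our contributions are:
\begin{itemize}
\item A complete proof of the window theorem for all $\rho<1$. The lower bound rests on the number of roots of a polynomial and the intermediate value theorem. The optimal colors are never computed.
\item An explicit loss floor that does not deteriorate as $k\Delta z$ grows. In the linearized model of~\cite{wm}, the count gives the exact threshold $k\Delta z$.
\item A variant for textures whose other modes are not small. There the theorem holds for $\rho<\pi/4$ and is false at $\rho=\pi/4$.
\end{itemize}

\paragraph{Scope.}
Some hypotheses in~\cite{wm} are verbal: rays are ``visible'', a gap is ``non-negligible'', and a texture ``contains'' a sinusoid. We make them quantitative, following their use in the supplement of that paper. Section~\ref{sec:examples} shows that the theorem fails if any of the three is left without quantitative content.

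\section{Related Work}

\paragraph{Shape--radiance ambiguity.}
Baker, Sim and Kanade~\cite{baker} characterized when a Lambertian light field determines shape. Zhang et al.~\cite{nerfpp} observed that wrong geometry demands rapid angular variation, which a limited model resists. The model and the theorem treated here are due to Wang and Miller~\cite{wm}, as is the idea of examining SH colors along a great circle through a misplaced point. Our upper bound is their truncation estimate, applied directly. Zhou~\cite{zhou} studies the corresponding question for volume densities, with an appendix on its relation to first-hit fitting.

\paragraph{Parallax and bandwidth.}
The conversion of depth and texture frequency into angular frequency is classical in plenoptic sampling~\cite{chai}. Do, Marchand-Maillet and Vetterli~\cite{do} showed that light fields of curved surfaces are in general not bandlimited. This is one reason to avoid a spectral lower bound.

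\paragraph{Lower bounds from oscillation.}
Bounding approximation error through alternating signs goes back to de la Vall\'ee Poussin~\cite{dlvp}. The closest forms of our count are Telgarsky's crossing-number lemma~\cite[Sec.~3.1]{telgarsky} and an estimate of Maennel, Bousquet and Gelly~\cite[Sec.~10.3]{maennel} for the squared distance from a sinusoid to a function with few sign changes. Integrating crossings over all levels, as in Sec.~\ref{sec:rich}, is the idea behind Banach's indicatrix~\cite{banach}. We claim only the application of these ideas to the window theorem, and we prove everything that we need from them.

\section{Background and Motivation}

Let $\cV_L$ be the span of the real spherical harmonics $Y_{\ell m}$ with $\ell\le L$. We use two textbook facts~\cite[Ch.~IV]{sw}: the $Y_{\ell m}$ form an orthonormal basis of $L^2(\Sph)$, and $Y_{\ell m}$ is the restriction of a polynomial of degree $\ell$ on $\R^3$. For $F=\sum F_{\ell m}Y_{\ell m}$, the Sobolev norm is defined by
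\[
\|F\|_{H^s}^2=\sum_{\ell,m}\big(1+\ell(\ell+1)\big)^sF_{\ell m}^2 .
\]
The first fact gives the upper bound and the second gives the lower bound. Cameras see only part of a great circle, and parallax reparametrizes that part nonlinearly. Both operations destroy orthogonality, but neither creates zeros.

\section{Setup: The First-Hit Model and Its Two Error Curves}

A random training ray with direction $\hat V\in\Sph$ first meets the true surface $S$ at $X_S$ and the candidate surface $U$ at $X_U$. Its observed color is $C(X_S,\hat V)$. An appearance function $g$ on $U$ has loss
\[
\cJ(U,g)=\E\,\big|g(X_U,\hat V)-C(X_S,\hat V)\big|^2 .
\]
As in~\cite{wm}, we compare
\[
A(L)=\inf_g\cJ(S,g)\qquad\text{and}\qquad B_U(L)=\inf_g\cJ(U,g),
\]
where $g(x,\cdot)\in\cV_L$ for every $x$. All maps are measurable. We treat one color channel, since the losses of different channels add.

\section{The True Surface: One Competitor Suffices}

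\begin{assumption}[Smooth residual]\label{a:smooth}
We have $C(x,\hat v)=T(x)+R(x,\hat v)$, where $\|R(X_S,\cdot)\|_{H^s}\le M$ almost surely, for some $s>0$. Given $X_S$, the direction $\hat V$ has density at most $w_{\max}$ on $\Sph$.
\end{assumption}

Here $w_{\max}$ is the view-sampling constant of~\cite[Sec.~B.4]{wm}.

\begin{proposition}[Upper bound]\label{p:upper}
Under Assumption~\ref{a:smooth}, for every $L\ge0$,
\[
A(L)\le w_{\max}\big(1+L(L+1)\big)^{-s}M^2 .
\]
\end{proposition}

\begin{proof}
Take $g(x,\cdot)=T(x)+\sum_{\ell\le L}\sum_mR_{\ell m}(x)Y_{\ell m}$. By Parseval's identity, its loss given $X_S=x$ is at most $w_{\max}\sum_{\ell>L}\sum_mR_{\ell m}(x)^2$. Each of these terms has weight at least $(1+L(L+1))^s$ in $\|R(x,\cdot)\|_{H^s}^2$.\qed
\end{proof}

\section{The Misaligned Surface: Parallax Forces Too Many Sign Changes}

\subsection{The Billboard Hypotheses}

\begin{assumption}[Texture]\label{a:texture}
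On a $C^1$ patch $P\subset S$ with a local tangential coordinate $u$, the texture is $T=a\sin(ku)+T_0$, where $a,k>0$.
\end{assumption}

Here $u$ is a $C^1$ function with unit gradient at a base point $q_0\in P$. Choose the axis $e_1$ along that gradient and the axis $e_3$ along the inward normal at $q_0$. We describe a ray entering the patch by its \emph{slopes} $(t,\tau)$, so that its direction is $\xi/|\xi|$ with $\xi=(t,\tau,1)$.

\begin{assumption}[Visible misalignment]\label{a:gap}
There is an event $G$ of probability $\eta>0$ on which $X_S\in P$ and the slopes are bounded. There are constants $b,w>0$ and $K\ge1$ such that, given $G$, $X_U=x$ and $\tau$, the slope $t$ has density at least $w/b$ on some interval $I$ of length $b$. For each $t\in I$, the line through $x$ meets $P$ at a point
\[
q=x+d\,\xi,\qquad \Delta z\le|d|\le K\Delta z .
\]
The gap $\Delta z$ is non-negligible: the number $N$ of swept periods, defined in~\eqref{e:N}, is at least $1$.
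\end{assumption}

The interval $I$ may depend on $x$ and $\tau$, and $U$ may have any shape. Both sampling models of~\cite{wm} satisfy the density condition. For a density bounded above and below on a region of the sphere~\cite[Sec.~B.4]{wm}, restrict to a square of slopes, where the area element is $|\xi|^{-3}dt\,d\tau$. For the planar cross-section~\cite[Sec.~C.1]{wm}, take $\tau=0$ and $t=\tan\alpha$.

\begin{assumption}[The remainder cannot erase the texture]\label{a:rest}
There are $0\le\rho<1$ and a constant $h$ such that $|T_0+R-h|\le\rho a$ on $P$.
\end{assumption}

For a sinusoid on a constant background $h$, this says $|R|\le\rho a$. Any other texture modes are grouped with the residual, as they are in~\cite[Sec.~C.5]{wm}. Section~\ref{sec:rich} treats the case in which only $R$ is small.

\subsection{Exact Parallax}

Fix $x$ and $\tau$, and let $t$ run through $I$. If $P$ is flat and $u$ is Cartesian, as in the computation of~\cite{wm}, then $d$ is constant and $u=x_1+td$ exactly.

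On a curved patch with normal $n$, the velocity $q'=d\,e_1+d'\xi$ is orthogonal to $n$. Solving for $d'$ gives
\[
u'(t)=\chi d,\qquad \chi=\nabla u\cdot\Big(e_1-\frac{n\cdot e_1}{n\cdot\xi}\,\xi\Big),
\]
and $\chi=1$ at $q_0$. As in~\cite[Sec.~C.2]{wm}, a curved patch is understood to be small. We need only that the lines considered cross it once and transversally, which makes $q(t)$ a $C^1$ curve, and that $\frac12\le\chi\le2$. Both hold near $q_0$ by continuity. Hence
\begin{equation}\label{e:speed}
\lambda\Delta z\le|u'(t)|\le\Lambda\Delta z ,
\end{equation}
with $\lambda=\Lambda=1$ for parallel planes and $(\lambda,\Lambda)=(\frac12,2K)$ in general.

The phase $\theta=ku(t)$ is therefore strictly monotone. Its range contains an interval $J$ of length $2\pi N$, where
\begin{equation}\label{e:N}
N=\Big\lfloor\frac{\lambda b\,k\Delta z}{2\pi}\Big\rfloor,
\qquad\text{so that}\qquad
\frac{\lambda b}{4\pi}\,k\Delta z\le N\le\frac{\lambda b}{2\pi}\,k\Delta z .
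\end{equation}
The lower estimate uses $N\ge1$. We take $J$ to start at the left end of the range, and write $\langle\cdot\rangle$ for the average over $J$.

Let $g$ be any appearance function of degree $L$ on $U$. On the ray with phase $\theta$, let $f(\theta)$ be the true color and $p(\theta)$ the color predicted by $g(x,\cdot)$. By~\eqref{e:speed} and~\eqref{e:N}, the conditional density of $\theta$ on $J$ is at least $w/(b\Lambda k\Delta z)\ge w\lambda/(2\Lambda|J|)$. Discarding all other rays gives
\begin{equation}\label{e:avg}
\cJ(U,g)\ge\kappa\,\E\big[\langle|f-p|^2\rangle\,\big|\,G\big],
\qquad \kappa=\frac{\eta w\lambda}{2\Lambda}.
\end{equation}

\subsection{The Lower Bound by Counting}

\begin{lemma}[Few crossings]\label{l:zeros}
The function $p$ is continuous. Unless it is constant, it takes each value at most $2L$ times.
\end{lemma}

\begin{proof}
With $\tau$ fixed, distinct phases give distinct directions $e\cos\alpha+e'\sin\alpha$ on one great circle, and $\alpha$ depends continuously on $\theta$. For any constant $h$, the difference $p-h$ is a polynomial of degree at most $L$ in $\cos\alpha$ and $\sin\alpha$. With $z=\exp(i\alpha)$, it equals $z^{-L}$ times a polynomial in $z$ of degree at most $2L$.\qed
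\end{proof}

\begin{proposition}[Lower bound]\label{p:lower}
Under Assumptions~\ref{a:texture}--\ref{a:rest}, for every $L<N$,
\[
B_U(L)\ge\kappa\beta a^2\Big(1-\frac LN\Big),
\qquad
\beta=\frac1{2\pi}\int_0^\pi(\sin\theta-\rho)_+^2\,d\theta>0 .
\]
\end{proposition}

\begin{proof}
Subtract $h$ from $f$ and $p$, so that $|f(\theta)-a\sin\theta|\le\rho a$. Take $\theta$ in the first half-period of $J$, and suppose that $\delta=a(|\sin\theta|-\rho)$ is positive. At the $2N$ points $\theta+j\pi$, $0\le j<2N$, the function $f$ alternates in sign and $|f|\ge\delta$. Call such a point a \emph{miss} if $fp\le0$ there. At a miss, $|f-p|\ge\delta$.

Consider the $2N-1$ gaps between consecutive points. If neither end of a gap is a miss, then $p$ changes sign inside it. By Lemma~\ref{l:zeros} there are at most $2L$ such gaps. Each miss is an end of at most two gaps, so there are at least $\lceil(2N-1-2L)/2\rceil=N-L$ misses. Hence
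\[
\sum_{j=0}^{2N-1}|f-p|^2(\theta+j\pi)\ \ge\ (N-L)\,a^2\,(|\sin\theta|-\rho)_+^2 ,
\]
which also holds trivially when $\delta\le0$. Integrate over the half-period, divide by $2\pi N$, and apply~\eqref{e:avg}.\qed
\end{proof}

\subsection{A Variant for Rich Textures}\label{sec:rich}

Proposition~\ref{p:lower} completes the lower bound in the setting argued in~\cite{wm}. One may also read ``$T$ contains $a\sin(ku)$'' as a statement about one Fourier coefficient, with the other modes allowed to be large. Applying Lemma~\ref{l:zeros} at every level handles this reading as well.

\begin{assumption}[Alternative to Assumption~\ref{a:rest}]\label{a:rich}
Colors $C$ lie in $[0,1]$, and $\langle T_0\sin\theta\rangle\ge0$ on each interval $J$. On $P$ we have $|R|\le\rho a$ with $\rho<\pi/4$.
\end{assumption}

\begin{proposition}[Lower bound for rich textures]\label{p:rich}
Under Assumptions~\ref{a:texture}, \ref{a:gap} and~\ref{a:rich},
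\[
B_U(L)\ge2\kappa\Big(\gamma-\frac{L}{\pi N}\Big)_+^2,
\qquad \gamma=a\Big(\frac12-\frac{2\rho}{\pi}\Big)>0 .
\]
\end{proposition}

\begin{proof}
The hypotheses give $\langle f\sin\theta\rangle\ge\gamma$. For nonconstant $p$, the solutions of $p=h$ cut $J$ into at most $2L+1$ intervals, so one of the two signs of $p-h$ occurs on at most $L$ of them. The sine has integral $0$ over $J$, and integral at most $2$ in modulus over any interval. Thus $|\int_{\{p>h\}}\sin\theta\,d\theta|\le2L$, and this is also true for constant $p$.

Let $\bar p=\int_0^1\mathbf 1_{\{p>h\}}\,dh$, which is $p$ clipped to $[0,1]$. Then $|f-p|\ge|f-\bar p|$ and $\langle(f-\bar p)\sin\theta\rangle\ge\gamma-L/(\pi N)$. Apply Cauchy--Schwarz with $\langle\sin^2\theta\rangle=\frac12$, and then~\eqref{e:avg}.\qed
\end{proof}

If only $\langle T_0\sin\theta\rangle\ge-\varepsilon$ is known, the same proof works with $\gamma-\varepsilon$ in place of $\gamma$. A fixed finite sum of sinusoids with frequencies other than $k$ has $\varepsilon=O(1/N)$.

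\section{Combining the Bounds: The Identifiability Window}

\begin{theorem}[Identifiability window of Wang and Miller]\label{t:window}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:gap} hold, together with Assumption~\ref{a:rest} or Assumption~\ref{a:rich}. Then there are $c_0>0$ and $\wf\asymp k\Delta z$ such that
\begin{enumerate}
\item[(i)] $A(L)\le w_{\max}(1+L(L+1))^{-s}M^2$ for every $L\ge0$;
\item[(ii)] $B_U(L)\ge c_0$ for every $L<\wf$.
\end{enumerate}
Moreover, $A(L)<B_U(L)$ whenever $(1+L(L+1))^{-s}M^2<c_0$ and $L<\wf$.
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{p:upper}. Under Assumption~\ref{a:rest}, put $\wf=N/2$ and $c=\kappa\beta a^2/2$. Under Assumption~\ref{a:rich}, put $\wf=\pi\gamma N/2$ and $c=\kappa\gamma^2/2$. Then $\wf\asymp k\Delta z$ by~\eqref{e:N}, and $B_U(L)\ge c$ for $L<\wf$ by Proposition~\ref{p:lower} or~\ref{p:rich}. Taking $c_0=c/\max(1,w_{\max})$ gives (ii), and gives $A(L)<c\le B_U(L)$ in the stated range.\qed
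\end{proof}

Neither $c_0$ nor the constants in $\asymp$ involve $L$, $k$ or $\Delta z$. With the other parameters fixed, the lower end of the window stays in place while the upper end grows linearly in $k\Delta z$. In particular, the window is nonempty once $k\Delta z$ is large.

\section{Examples}\label{sec:examples}

These examples test the threshold and the hypotheses. The proof does not use them.

\paragraph{The count is exact in the linearized model.}
In~\cite[Sec.~E]{wm}, the directions fill a great circle $0\le\varphi<2\pi$, the phase is $\theta=kx_1+k\Delta z\,\varphi$, and $k\Delta z$ is a positive integer. Lemma~\ref{l:zeros} holds on the whole circle, so the count applies with $N=k\Delta z$. It gives positive loss for every $L<k\Delta z$ and every $\rho<1$. For a pure sinusoid and $L\ge k\Delta z$, the loss is zero, as shown there.

\paragraph{A spread of views is needed.}
With a single pinhole camera, each visible point of $U$ is seen in one direction. Painting it with the observed color gives $B_U(0)=0$.

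\paragraph{The gap cannot be arbitrarily small.}
Take parallel planes, constant $T_0$, and bounded slopes with $|t|\le b/2$. Set
\[
R=\zeta(\hat v)\,a\big[\sin\big(k(u-t\Delta z)\big)-\sin(ku)\big],
\]
where $0\le\zeta\le1$ is smooth, equals $1$ on the sampled directions, and is supported on bounded slopes with $|t|\le b$. Then $|R|\le ab\,k\Delta z$, which is admissible if $b\,k\Delta z\le\rho$. Every sampled ray through $x\in U$ has color $T_0+a\sin(kx_1)$, so $B_U(0)=0$. Some lower bound on $b\,k\Delta z$, such as $N\ge1$, is therefore necessary.

\paragraph{The constant $\pi/4$ is optimal for rich textures.}
The square wave $T=\frac12+\frac{\pi a}{4}\operatorname{sgn}\sin(ku)$ has Fourier component $a\sin(ku)$. The residual $R=\frac12-T$ is constant in the direction, hence angularly smooth, and $|R|\le\pi a/4$. Here $C\equiv\frac12$, so every surface has zero loss. The full range $\rho<1$ thus requires a restriction on the other modes, such as Assumption~\ref{a:rest}.

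\section{Conclusion \& Discussion}

The identifiability window comes from comparing two integers: the SH degree, and the number of texture periods visible through a misplaced point. The second is proportional to $k\Delta z$ and to the width $b$ of the viewing range.

\paragraph{Other appearance models.}
The lower bounds use spherical harmonics only through Lemma~\ref{l:zeros}. They hold for any continuous color model with the same bound on level crossings along viewing arcs. Like the original theorem, they concern the best achievable first-hit loss, and do not address alpha blending or the behavior of an optimizer.

\begin{thebibliography}{12}

\bibitem{baker}
Baker, S., Sim, T., Kanade, T.: When is the shape of a scene unique given its light-field: A fundamental theorem of 3D vision? IEEE Trans. Pattern Anal. Mach. Intell. \textbf{25}(1), 100--109 (2003)

\bibitem{banach}
Banach, S.: Sur les lignes rectifiables et les surfaces dont l'aire est finie. Fund. Math. \textbf{7}, 225--236 (1925)

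\bibitem{chai}
Chai, J.X., Tong, X., Chan, S.C., Shum, H.Y.: Plenoptic sampling. In: SIGGRAPH (2000)

\bibitem{do}
Do, M.N., Marchand-Maillet, D., Vetterli, M.: On the bandwidth of the plenoptic function. IEEE Trans. Image Process. \textbf{21}(2), 708--717 (2012)

\bibitem{kerbl}
Kerbl, B., Kopanas, G., Leimk\"uhler, T., Drettakis, G.: 3D Gaussian splatting for real-time radiance field rendering. ACM Trans. Graph. \textbf{42}(4) (2023)

\bibitem{maennel}
Maennel, H., Bousquet, O., Gelly, S.: Gradient descent quantizes ReLU network features. arXiv:1803.08367 (2018)

\bibitem{sw}
Stein, E.M., Weiss, G.: Introduction to Fourier Analysis on Euclidean Spaces. Princeton University Press (1971)

\bibitem{telgarsky}
Telgarsky, M.: Benefits of depth in neural networks. In: COLT (2016), arXiv:1602.04485

\bibitem{dlvp}
de la Vall\'ee Poussin, C.J.: Le\c{c}ons sur l'approximation des fonctions d'une variable r\'eelle. Gauthier-Villars, Paris (1919)

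\bibitem{wm}
Wang, S., Miller, D.: When 3D Gaussian splatting recovers real surfaces. arXiv:2608.30054 (2026)

\bibitem{nerfpp}
Zhang, K., Riegler, G., Snavely, N., Koltun, V.: NeRF++: Analyzing and improving neural radiance fields. arXiv:2010.07492 (2020)

\bibitem{zhou}
Zhou, J.: Appearance compensation in volume rendering. arXiv:2610.15030 (2026)

\end{thebibliography}

\end{document}
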